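\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\DeclareMathOperator{\e}{E}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\title{Frequentist familial inference: tests with sample size\\ of optimal order at every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A familial null hypothesis asserts that some member of a family of centres lies in a null set. Thompson, Forbes, MacEachern and Peruggia introduced these hypotheses for the Huber family. They left open the construction of a frequentist test, along with extensions to linear models and multivariate data. This paper gives a familial test whose level is guaranteed at every sample size, and proves that no other test is much better at any distribution. If a valid test, even one designed with knowledge of the true distribution, attains a given error rate with $n$ observations, then ours attains it with $Cn$. The constant depends only on the dimension and the number of samples. The result covers arbitrary null sets for location and for linear models with bounded covariates, and point nulls for multivariate centres. It needs no moment, smoothness or identification conditions. It follows from a general theorem on estimating equations with nuisance parameters, for which finite Vapnik--Chervonenkis dimension alone is shown to be insufficient. For a univariate point null, testing the whole family costs at most an iterated logarithm more than testing its hardest member, and this bound is attained.
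\end{abstract}

\section{Introduction}

A claim that a treatment shifts an outcome seldom says whether the shift concerns the mean, the median, or something in between. Thompson et al.\ (2022) proposed accepting such a claim only when it holds throughout a family of centres $\{\mu(\lambda):\lambda\in\Lambda\}$. Given a null set $\mathcal M_0$, they test
\begin{equation*}
\mathrm H_0:\mu(\lambda)\in\mathcal M_0\text{ for some }\lambda\in\Lambda\quad\text{vs.}\quad\mathrm H_1:\mu(\lambda)\notin\mathcal M_0\text{ for all }\lambda\in\Lambda,
\end{equation*}
where $\mu(\lambda)$ minimizes the loss of Huber (1964) with threshold $\lambda$. Their procedure computes the probability of $\mathrm H_0$ under the Bayesian bootstrap. They study its consistency and note that it has no formal size guarantee. Indeed, suppose the observations are $\pm1$ with equal probability and $\mathcal M_0=\{0\}$. The null is true, but almost every bootstrap draw weights the two values unequally and so has no centre at zero. The null is then always rejected.

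There is a classical way to control the level: test every member of the null separately and reject only if all the tests do (Berger, 1982). The harder question is how much data this intersection-union rule wastes. It fails as soon as one of infinitely many tests fails, whereas a different procedure could pool evidence across them. Even for finitely many Gaussian means, the usual form of the rule is uniformly dominated (Liu and Berger, 1995). It is best among monotone tests in the setting of Laska and Meisner (1989), and Perlman and Wu (1999) dispute the value of the improvements. These works do not bound the saving available in a nonparametric problem.

Our first result is such a bound. We combine empirical likelihood tests by the intersection-union rule, using an explicit critical value that is valid in finite samples. At every distribution, the resulting test needs at most a constant multiple of the sample size of the best valid test for that distribution. Thus one procedure, with nothing to tune, competes with a separate oracle at each alternative. The theorem covers the one-sample, paired and independent-samples problems, and also the linear-model and multivariate problems that Thompson et al.\ (2022) list as future work. Apart from the simplest cases, these problems have nuisance parameters and nonconvex alternatives.

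Our second result measures what a researcher pays for declining to choose a centre. For a univariate point null, the sample size exceeds that for the hardest single centre by a factor of at most order $\log\log\kappa$. Here $\kappa$ is the ratio of the largest to the smallest effect in the family. The factor is bounded for all symmetric distributions, and the iterated logarithm cannot be improved in general.

Earlier optimality results are of a different kind. Kitamura (2001) shows that empirical likelihood tests of estimating equations have optimal large-deviation exponents as the sample size grows. Davidson and Duclos (2013) use empirical likelihood for a null of non-dominance, which also has union form. For a single mean, Zhu and Duchi (2026) relate the power of finite-sample tests to the Hellinger distance from the null. Valiant and Valiant (2017) and Balakrishnan and Wasserman (2019) obtain goodness-of-fit tests that are optimal at each null distribution, but that distribution is known to the test. Closest to our argument is the work of Addario-Berry et al.\ (2010), who show that scan tests have optimal order in Gaussian noise for small symmetric classes of sets. Symmetry supplies the prior for their lower bound. Here the distribution is arbitrary and unknown, and the main task is to find a substitute for that symmetry.

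\section{Frequentist test}

\subsection{Inference problem}

We observe $J\ge1$ independent samples, the $j$th consisting of iid draws $X_{j1},\ldots,X_{jN_j}$ from $P_j$. Write $P=(P_1,\ldots,P_J)$ and $P_jf=\int f\,dP_j$. Let $\psi_\lambda(t)=\max\{-\lambda,\min(t,\lambda)\}$ be the derivative of the Huber loss. We consider three settings, each defined by a score with $p$ coordinates.
\begin{enumerate}
\item \emph{Location.} Here $x\in\mathbb R$, $p=1$, and the score is $\psi_\lambda(x-\mu)$.
\item \emph{Linear model.} Here $x=(z,y)\in\mathcal Z\times\mathbb R$ for a known bounded set $\mathcal Z\subset\mathbb R^p$, and the score is $z\,\psi_\lambda(y-z^\top\mu)$.
\item \emph{Multivariate location.} Here $x\in\mathbb R^p$, and the score is $\psi_\lambda(|x-\mu|)(x-\mu)/|x-\mu|$, read as zero at $x=\mu$.
\end{enumerate}
We call $\mu$ a centre at $\lambda$ if the score has mean zero. This is the first-order condition for the convex Huber objective. Centres need not be unique, and the linear model need not be correctly specified. Any scale constant is treated as fixed and absorbed into $\lambda$.

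Fix nonempty sets $\Lambda\subset(0,\infty)$ and $\mathcal M_0\subset(\mathbb R^p)^J$. The null states that, for some $\lambda\in\Lambda$, the $J$ distributions have centres with $(\mu_1,\ldots,\mu_J)\in\mathcal M_0$. For example, $\mathcal M_0=\{\mu_1=\mu_2\}$ compares independent samples. In a linear model, $\mathcal M_0$ may restrict one coefficient and leave the others free.

Put $\Gamma=\Lambda\times\mathcal M_0$. For $\gamma=(\lambda,\mu_1,\ldots,\mu_J)$, let $V_{\gamma j}$ be the linear span of the coordinates of the score at $(\lambda,\mu_j)$. The null becomes
\begin{equation}\label{eq:null}
\mathrm H_0:\ \text{for some }\gamma\in\Gamma,\ P_jf=0\text{ for all }f\in V_{\gamma j}\text{ and all }j.
\end{equation}
The same formula defines a null for any family of spaces $V_{\gamma j}$ of bounded measurable functions. We let $k$ bound their dimensions, and take $k=p$ for the Huber family.

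\subsection{Decision rule}

Define
\begin{equation*}
T_\gamma=\sum_{j=1}^J\ \max_{f\in V_{\gamma j},\ \|f\|_\infty\le1/2}\ \sum_{i=1}^{N_j}\log\{1+f(X_{ji})\},
\end{equation*}
where $\|f\|_\infty$ is the supremum over the whole sample space. This is the dual form of the empirical log-likelihood ratio (Owen, 1990; Qin and Lawless, 1994), with a bound on the multiplier. The \emph{familial test} at level $\alpha$ rejects when
\begin{equation}\label{eq:test}
\inf_{\gamma\in\Gamma}T_\gamma\ge6Jk+5\log(1/\alpha).
\end{equation}

\begin{proposition}\label{prop:valid}
For all sample sizes and all $P$ satisfying \eqref{eq:null}, the familial test rejects with probability at most $\alpha$.
\end{proposition}

The proof is in Appendix~\ref{app:valid}. The critical value does not grow with the sample size or with $\Gamma$, which is essential for what follows.

\subsection{Bayesian bootstrap}

For one sample in the location setting, a less conservative version uses the Bayesian bootstrap. Let $E_0,\ldots,E_N$ be iid standard exponential variables and $f_\gamma=\psi_\lambda(\cdot-\mu)/\lambda$. Set
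\begin{equation*}
K(f)=\Pr\Big\{\sum_{i=1}^NE_if(X_i)\le E_0\ \Big|\ X_1,\ldots,X_N\Big\}.
\end{equation*}
Thus $K(f_\gamma)$ is the bootstrap probability that the centre is at most $\mu$, after one observation has been added at $-\infty$. Vlassis and Thomas (2026), settling a conjecture of Gaffke (2005), show that $\Pr\{K(f)\le\alpha\}\le\alpha$ whenever $f\ge-1$ and $\e f(X_1)\le0$; see Ming et al.\ (2026, Theorem 2.1). It is therefore valid to reject when $\min\{K(f_\gamma),K(-f_\gamma)\}\le\alpha/2$ for every $\gamma$.

Chernoff's bound gives $K(f)\le(1-t)^{-1}\prod_i\{1+tf(X_i)\}^{-1}$ for $0\le t\le1/2$, so the minimum is at most $2e^{-T_\gamma}$. This version rejects whenever \eqref{eq:test} does, and inherits the power guarantees of Theorems~\ref{thm:huber} and~\ref{thm:cost}. Our proofs do not use the theorem of Vlassis and Thomas.

\section{Optimality}

\subsection{Huber family}

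Fix $0<\delta\le1/4$. Say that $P$ is \emph{resolvable} with sample sizes $(n_1,\ldots,n_J)$ if some test based on samples of those sizes rejects with probability at most $\delta$ under every null distribution, and with probability at least $1-\delta$ under $P$. The test may be randomized and may depend on $P$.

\begin{theorem}\label{thm:huber}
Consider the location or linear model setting with any $\Lambda$ and $\mathcal M_0$, or the multivariate setting with any $\Lambda$ and a singleton $\mathcal M_0$. There is a constant $C$, depending only on $J$ and $p$, with the following property. If $P$ is resolvable with sample sizes $(n_1,\ldots,n_J)$, and $N_j\ge Cn_j$ for all $j$, then the familial test at level $\delta$ rejects with probability at least $1-\delta$ under $P$.
\end{theorem}

The constant does not depend on $P$, $\delta$, $\Lambda$, $\mathcal M_0$, $\mathcal Z$ or the balance between the samples. In the one- and two-sample location problems it is an absolute constant. The distributions may be discrete or heavy-tailed, and the path of centres may approach the null set in any manner.

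\subsection{General families}

Theorem~\ref{thm:huber} is a case of a result about \eqref{eq:null}. Recall that the pseudo-dimension of a class of functions is the Vapnik--Chervonenkis dimension of the sets $\{(x,t):t<f(x)\}$. Let $\mathcal V_j=\bigcup_\gamma V_{\gamma j}$. We require the following for each $j$ and some $d\ge\max(k,1)$.
\begin{enumerate}
\item[(A1)] Every $f\in\mathcal V_j$ has $\inf f=-\|f\|_\infty$.
\item[(A2)] The class $\mathcal V_j$ has pseudo-dimension at most $d$.
\item[(A3)] For all $v>0$ and $0<\epsilon\le1$, the set
\begin{equation*}
\{x:|f(x)|>\epsilon\text{ for some }f\in\mathcal V_j\text{ with }\|f\|_\infty=1\text{ and }P_jf^2\le v\}
\end{equation*}
has outer $P_j$-probability at most $v(2/\epsilon)^d$.
\end{enumerate}
Condition (A3) says that scores with small second moment can be large only on a common small set. It bounds a disagreement coefficient of the kind studied by Hanneke and Yang (2015) and Foster et al.\ (2021).

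\begin{theorem}\label{thm:general}
Let $\Gamma$ be countable and let (A1)--(A3) hold. Then the conclusion of Theorem~\ref{thm:huber} holds with $C$ depending only on $J$ and $d$.
\end{theorem}

\begin{proposition}\label{prop:huber}
In the settings of Theorem~\ref{thm:huber}, conditions (A1)--(A3) hold for every $P$, with $d$ an absolute multiple of $p$.
\end{proposition}

These results are proved in Appendices~\ref{app:opt} and~\ref{app:huber}. The proof of Theorem~\ref{thm:general} starts from the fact that, if $P$ is resolvable, no mixture of null distributions can imitate it. A projection in Hilbert space turns this fact into a weight function $\omega$ and a convex set of perturbations of $P$ that misses the null. Convexity then supplies a separating score for each $\gamma$. We cut each score into layers according to its size relative to $\omega$. In each layer, the sampling error turns out to be smaller than the change that a permitted perturbation can produce. The weight function appears only in the proof, which is why the test needs no knowledge of $P$.

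One might expect finite pseudo-dimension to be enough. It is not, because an oracle can sometimes exploit coincidences among rare observations.

\begin{proposition}\label{prop:tree}
Let $J=k=1$ and $\delta=1/4$. There is an absolute constant $d$ such that, for every $K$, there are a finite family satisfying (A1) and (A2), a distribution $P$, and integers $N\ge Kn$ with the following property. The distribution $P$ is resolvable with $n$ observations, but the familial test with $N$ observations rejects with probability at most $1/4$.
\end{proposition}

The construction is in Appendix~\ref{app:huber}.

\section{Cost of the family}

Consider one sample in the location setting, with $\mathcal M_0=\{0\}$. Let $n^*(\Lambda)$ be the least sample size at which $P$ is resolvable. The cost of the hardest single centre is $\bar n=\sup_{\lambda\in\Lambda}n^*(\{\lambda\})$. Choose a centre $\mu(\lambda)$ for each $\lambda$, and put $\kappa=\sup_\Lambda|\mu(\lambda)|/\inf_\Lambda|\mu(\lambda)|$, which may be infinite.

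\begin{theorem}\label{thm:cost}
There are absolute constants $C,c'>0$ for which the following hold.
\begin{enumerate}
\item If $\bar n<\infty$, then
\begin{equation*}
\bar n\le n^*(\Lambda)\le C\bar n\left[1+\frac{\log\log\{3+\min(\bar n,\kappa)\}}{\log(1/\delta)}\right],
\end{equation*}
and the familial test attains the upper bound.
\item For $\delta=1/4$, there is a sequence of distributions and intervals $\Lambda$ along which $n^*(\Lambda)/\bar n\to\infty$ and $n^*(\Lambda)\ge c'\bar n\log\log\{3+\max(\bar n,\kappa)\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cost}. A symmetric distribution admits $\kappa=1$, so its whole family costs a constant multiple of the hardest member. The second part shows that examining one centre at a time cannot give the correct lower bound in general.

The proof also shows that $\bar n=\infty$ whenever $\Lambda$ is unbounded, a form of the obstruction of Bahadur and Savage (1956). A frequentist test must therefore work with bounded $\Lambda$, as does the consistency theorem of Thompson et al.\ (2022). Such a family still contains the mean when some $\lambda\in\Lambda$ exceeds the diameter of the support.

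\section{Concluding remarks}

Familial hypotheses can be tested with a finite-sample guarantee on the level. In the settings of Theorem~\ref{thm:huber}, neither a cleverer combination of centres nor knowledge of the true distribution saves more than a constant fraction of the data, in the sense of a bounded ratio of sample sizes.

Several questions remain. We have not optimized the constants, and the critical value in \eqref{eq:test} is well above its asymptotic counterpart. Our analysis fixes the scale, so it does not cover independent samples standardized by estimated median absolute deviations. For composite nulls on a multivariate centre, we prove validity but not optimality. Finally, each $T_\gamma$ is the value of a concave maximization, but the infimum over nuisance parameters need not be a convex problem, and we have not studied its computation.

\section*{References}
\begingroup\small
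\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. \emph{Ann. Statist.} 38, 3063--3092.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.} 47, 1893--1927.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24, 295--300.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Mach. Learn.} 35, 193--205.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.

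Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.

Davidson, R. and Duclos, J.-Y. (2013). Testing for restricted stochastic dominance. \emph{Econometric Rev.} 32, 84--125.

Foster, D. J., Rakhlin, A., Simchi-Levi, D. and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. \emph{Conference on Learning Theory}.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14, 451--467.

Gin\'e, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.} 34, 1143--1216.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 131--148.

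Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. \emph{J. Mach. Learn. Res.} 16, 3487--3602.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica} 69, 1661--1672.

Laska, E. M. and Meisner, M. J. (1989). Testing whether an identified treatment is best. \emph{Biometrics} 45, 1139--1151.

Liu, H. and Berger, R. L. (1995). Uniformly more powerful, one-sided tests for hypotheses about linear inequalities. \emph{Ann. Statist.} 23, 55--72.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

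Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.

Perlman, M. D. and Wu, L. (1999). The emperor's new tests. \emph{Statist. Sci.} 14, 355--369.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

Thompson, R., Forbes, C. S., MacEachern, S. N. and Peruggia, M. (2022). Familial inference: tests for hypotheses on a family of centres. arXiv:2202.12540.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.} 46, 429--455.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

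Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

\endgroup

\begin{appendices}

\section{Validity}\label{app:valid}

\subsection{Proof of Proposition~\ref{prop:valid}}

The next lemma uses the shrinking argument of Blum and Kalai (1999), with a mixing density adapted to the null distribution.

\begin{lemma}\label{lem:moment}
Let $X_1,\ldots,X_N$ be iid from $Q$. Let $V$ be a $k$-dimensional space of bounded functions, all of mean zero under $Q$. Put $B=\{f\in V:\|f\|_\infty\le1/2\}$, $R(f)=\sum_i\log\{1+f(X_i)\}$ and $T=\max_BR$. Then $\e e^{T/5}\le e^{6k/5}$.
\end{lemma}

\begin{proof}
Equip $V$ with Lebesgue measure, and define
\begin{equation*}
q(f)=NQf^2/10,\qquad I=\int_Be^{-q},\qquad Z=\int_Be^{R/2}.
\end{equation*}
Since $\sqrt{1+u}\le1+u/2-u^2/10$ for $|u|\le1/2$, we have $\e Z\le I$.

Let $\pi$ have density $e^{-q}/I$ on $B$. The quantity $s^{k/2}\int_Be^{-sq}=\int_{\sqrt sB}e^{-q}$ is nondecreasing in $s$. Differentiating its logarithm at $s=1$ gives $\int q\,d\pi\le k/2$. Hence $v(x)=\int f(x)^2\,d\pi(f)$ satisfies $0\le v\le1/4$ and $NQv\le5k$.

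If $f^*$ maximizes $R$, then $(f^*+B)/2\subset B$. Concavity of $R$ and Jensen's inequality give
\begin{equation*}
Z\ge2^{-k}e^{T/4}\int_Be^{R/4}\ge2^{-k}e^{T/4}\,I\exp\Big(\frac14\int R\,d\pi\Big).
\end{equation*}
The measure $\pi$ is symmetric, and $\frac12\log(1-u^2)\ge-0.58u^2$ for $|u|\le1/2$. Therefore $\int R\,d\pi\ge-0.58S$, where $S=\sum_iv(X_i)$. It follows that $e^{T/5}\le(2^kZ/I)^{4/5}(e^{0.58S})^{1/5}$.

By convexity, $e^{0.58v}\le1+0.625v$ on $[0,1/4]$, so $\e e^{0.58S}\le\exp(0.625\times5k)$. H\"older's inequality now yields $\e e^{T/5}\le2^{4k/5}e^{0.625k}\le e^{6k/5}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Take a $\gamma$ for which \eqref{eq:null} holds. By Lemma~\ref{lem:moment} and independence of the samples, $\e e^{T_\gamma/5}\le e^{6Jk/5}$. Markov's inequality completes the proof.
\end{proof}

\section{Optimality}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:general}}

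We first fix notation. Let $c=10^{-4}J^{-2}$ and $w_\ell=2^\ell\log(1/\delta)$ for $\ell\ge0$, so that $w_\ell\ge2^\ell$. The letter $C$ denotes constants that depend only on $J$ and $d$ and may change between appearances. When discussing one sample we drop the index $j$. We write $\|\cdot\|$ for the norm of $L^2(P)$, $P_N$ for the empirical distribution, and $\|\cdot\|_N$ for the norm of $L^2(P_N)$.

Given $n$ and a function $\omega\ge0$, put $s_\ell=(cw_\ell/n)^{1/2}$. Let $\mathcal S(P,n,\omega)$ be the set of measures $(1+\theta)P+\nu$ of the following form. The measure $\nu$ is nonnegative and finitely supported, with mass at most $s_0^2$. The function $\theta=\sum_{\ell\ge0}\theta_\ell$ is a finite sum with
\begin{gather}
|\theta|\le1/2,\qquad\|\theta_\ell\|\le s_\ell\quad(\ell\ge0),\label{eq:budget}\\
P(|\theta_\ell|\omega)\le s_\ell e^{-2w_\ell}\quad(\ell\ge1).\label{eq:weight}
\end{gather}
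This set is convex.

Lemma~\ref{lem:weight} extracts a weight function from the existence of a good test. It rests on the second-moment method (Ingster and Suslina, 2003), with the prior found by projection.

\begin{lemma}\label{lem:weight}
Suppose $P$ is resolvable with sample sizes $(n_1,\ldots,n_J)$. Then there are functions $\omega_j\ge0$ with $P_j\omega_j^2\le1$ such that the following holds. For each $\gamma$ there are an index $j$ and an $f\in V_{\gamma j}$ with $\|f\|_\infty=1$ and $Mf\ge0$ for every $M\in\mathcal S(P_j,n_j,\omega_j)$.
\end{lemma}

\begin{proof}
It suffices to find $\omega_1,\ldots,\omega_J$ such that, for each $\gamma$, there is a $j$ for which no member of $\mathcal S(P_j,n_j,\omega_j)$ annihilates $V_{\gamma j}$. Indeed, the image of that set in the finite-dimensional dual of $V_{\gamma j}$ is then convex and omits zero, and a separating hyperplane provides $f$. Suppose that no such functions exist.

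\emph{Step 1: a prior.} Call $(\theta_{j\ell},\nu_j)_{j,\ell}$ a \emph{null perturbation} if it meets all the above requirements except possibly \eqref{eq:weight}, and if, for some $\gamma$, the measure $(1+\theta_j)P_j+\nu_j$ annihilates $V_{\gamma j}$ for all $j$. To each null perturbation associate
\begin{equation*}
G=\Big(\sqrt{n_j}\sum_{\ell\ge1}e^{w_\ell}|\theta_{j\ell}|\Big)_{j\le J}\in\mathcal H=\bigoplus_jL^2(P_j).
\end{equation*}
By supposition and \eqref{eq:weight}, every nonnegative $\omega$ in the unit ball of $\mathcal H$ admits a null perturbation with
\begin{equation*}
\langle G,\omega\rangle\le J\sqrt c\sum_{\ell\ge1}\sqrt{w_\ell}\,e^{-w_\ell}\le J\sqrt c/4.
\end{equation*}
Let $g$ be the element of least norm in the closed convex hull of all the $G$. Then $g\ge0$, and $\langle G,g\rangle\ge\|g\|^2$ for every $G$. If $g\neq0$, taking $\omega=g/\|g\|$ shows that $\|g\|\le J\sqrt c/4$. Hence there is a random null perturbation, taking finitely many values, with $\|\e G\|\le J\sqrt c$.

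\emph{Step 2: its second moment.} Define elements of $\mathcal H$ by
\begin{equation*}
u_\ell=\big(\sqrt{n_j}\,(|\theta_{j\ell}|+P_j|\theta_{j\ell}|)\big)_{j\le J},\qquad U_\ell=u_0+\cdots+u_\ell.
\end{equation*}
By \eqref{eq:budget}, $\|u_\ell\|\le2(Jcw_\ell)^{1/2}$ and so $\|U_\ell\|\le7(Jcw_\ell)^{1/2}$. By Step 1, $\|\e u_\ell\|\le2J\sqrt c\,e^{-w_\ell}$ for $\ell\ge1$.

Let primes denote an independent copy, and put $a_\ell=4\langle U_\ell,U'_\ell\rangle$. This sequence is nondecreasing and eventually constant. It satisfies $a_\ell\le w_\ell/20$ and, for $\ell\ge1$,
\begin{equation*}
\e(a_\ell-a_{\ell-1})\le8\,\|\e u_\ell\|\,\|\e U_\ell\|\le112J^{3/2}c\sqrt{w_\ell}\,e^{-w_\ell}.
\end{equation*}
Summing the inequalities $e^{a_\ell}-e^{a_{\ell-1}}\le(a_\ell-a_{\ell-1})e^{w_\ell/20}$ gives
\begin{equation*}
\e e^{a_\infty}\le\delta^{-1/20}+0.01\le\delta^{-1/10}.
\end{equation*}

Let $\tilde Q_j=(1+\theta_j)P_j/(1+P_j\theta_j)$. Since $1+P_j\theta_j\ge1/2$,
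\begin{equation*}
P_j\Big(\frac{d\tilde Q_j}{dP_j}\frac{d\tilde Q'_j}{dP_j}\Big)\le1+4|\cov_{P_j}(\theta_j,\theta'_j)|.
\end{equation*}
Moreover, $4\sum_jn_j|\cov_{P_j}(\theta_j,\theta'_j)|\le a_\infty$. The likelihood ratio of the mixture $\e\bigotimes_j\tilde Q_j^{n_j}$ to $\bigotimes_jP_j^{n_j}$ therefore has second moment at most $\delta^{-1/10}$.

\emph{Step 3: a contradiction.} The resolving test accepts with probability at most $\delta$ under $P$. By the Cauchy--Schwarz inequality, it accepts with probability at most $\delta^{0.45}<0.54$ under the mixture.

Let $Q_j$ be $(1+\theta_j)P_j+\nu_j$ normalized to have mass one. Then $(Q_1,\ldots,Q_J)$ satisfies the null, and $Q_j\ge\tilde Q_j/(1+2cw_0/n_j)$. Consequently $\bigotimes_jQ_j^{n_j}\ge\delta^{2Jc}\bigotimes_j\tilde Q_j^{n_j}$. The test thus rejects with probability at least $0.46\,\delta^{2Jc}>\delta$ under a mixture of null distributions, which is impossible.
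\end{proof}

We next record a standard deviation bound. It uses the fact that pseudo-dimension does not increase when each $g(x)$ is replaced by $\phi(x,g(x))$, provided the maps $\phi(x,\cdot)$ are continuous and all nondecreasing, or all nonincreasing.

\begin{lemma}\label{lem:dev}
Let $\mathcal G$ be a countable class of pseudo-dimension at most $d$. Suppose $|g|\le\min(H,b)$ and $\|g\|\le\rho$ for all $g\in\mathcal G$, where $H$ is a function and $b,\rho>0$ are constants. If $y\ge\log(e+\|H\|/\rho)$, then with probability at least $1-3e^{-y}$, for all $g\in\mathcal G$,
\begin{equation*}
|(P_N-P)g|+\sqrt{y/N}\,\|g\|_N\le C\big(\rho\sqrt{y/N}+by/N\big).
\end{equation*}
\end{lemma}

\begin{proof}
Let $Z=\sup_g|(P_N-P)g|$. Theorem 2.6.7 of van der Vaart and Wellner (1996) bounds the uniform $L^2$ covering numbers at relative radius $\epsilon$ by $(A/\epsilon)^{2d}$, for an absolute $A$ and any envelope. With the envelope $\min(H,b)$, Corollary 5.1 of Chernozhukov et al.\ (2014) then gives $\e Z\le C(\rho\sqrt{y/N}+by/N)$. The inequality of Bousquet (2002) gives $Z\le2\e Z+C(\rho\sqrt{y/N}+by/N)$ with probability at least $1-e^{-y}$.

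Apply the same bound to the squares of the positive parts and of the negative parts of the $g$, replacing $(H,b,\rho)$ by $(bH,b^2,b\rho)$. This yields $\|g\|_N^2\le C(\rho+b\sqrt{y/N})^2$ outside an event of probability $2e^{-y}$.
\end{proof}

Lemma~\ref{lem:layers} shows that separating scores are estimated with small relative error. The doubly exponential layers are borrowed from generic chaining (Talagrand, 2014), and the use of local envelopes from Gin\'e and Koltchinskii (2006).

\begin{lemma}\label{lem:layers}
Assume (A1)--(A3) for one sample, and let $\omega\ge0$ have $\|\omega\|\le1$. Let $\mathcal F\subset\mathcal V$ be countable, with $\|f\|_\infty=1$ and $Mf\ge0$ for all $f\in\mathcal F$ and $M\in\mathcal S(P,n,\omega)$. Then
\begin{equation}\label{eq:margin}
\|f\|\sqrt{w_0/n}+w_0/n\le C\,Pf\qquad(f\in\mathcal F).
\end{equation}
Moreover, if $N\ge n$, then with probability at least $1-\delta/J$,
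\begin{equation}\label{eq:relative}
|(P_N-P)f|+\sqrt{w_0/N}\,\|f\|_N\le C\sqrt{n/N}\,Pf\qquad(f\in\mathcal F).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: layers.} For integers $h\ge0$ and $i\ge1$, let $A_{hi}$ be the set on which $|f|>2^{-i}$ for some $f\in\mathcal F$ with $\|f\|^2\le2^h/n$. Define $\Omega\ge\max(1,\omega)$ by
\begin{equation*}
\Omega^2=1+\omega^2+n\sum_{h\ge0}\sum_{i\ge1}4^{-h-(i+1)d}\,1_{A_{hi}}.
\end{equation*}
By (A3), $P(A_{hi})\le2^{h+(i+1)d}/n$, so $\|\Omega\|\le2$.

Fix $f\in\mathcal F$. Let $r=\max(\|f\|,n^{-1/2})$, and let $h\ge0$ be the least integer with $\|f\|^2\le2^h/n$. Then $h\le\log_2(2nr^2)\le3r\sqrt n$. At a point where $f\ne0$, choose $i$ with $2^{-i}<|f|\le2^{1-i}$. That point lies in $A_{hi}$, whence
\begin{equation}\label{eq:pointwise}
r\Omega\ge2^{-h}(|f|/4)^d.
\end{equation}

Put $\tau_0=0$ and $\tau_\ell=e^{2w_\ell}$ for $\ell\ge1$, and define
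\begin{equation*}
f_\ell=\psi_{\tau_{\ell+1}r\Omega}(f)-\psi_{\tau_\ell r\Omega}(f).
\end{equation*}
These layers have the sign of $f$ and sum to $f$. Only finitely many are nonzero, because $r\Omega\ge n^{-1/2}$.

Where $f_\ell\neq0$, we have $1\ge|f|>\tau_\ell r\Omega$. Together with \eqref{eq:pointwise}, this shows that $|f|\le b_\ell$ there, where
\begin{equation*}
b_0=1,\qquad b_\ell=\min\{1,4e^{(h-2w_\ell)/d}\}\quad(\ell\ge1).
\end{equation*}
Set
\begin{equation*}
D=\sum_\ell\sqrt{w_\ell/n}\,\|f_\ell\|,\qquad W=\sum_\ell b_\ell w_\ell/n.
\end{equation*}
The triangle inequality gives $D\ge\|f\|\sqrt{w_0/n}$. Treating the terms with $w_\ell\le h$ and $w_\ell>h$ separately gives $nW\le w_0+2h+4\sum_\ell w_\ell e^{-w_\ell/d}$. Hence
\begin{equation}\label{eq:W}
r/\sqrt n\le D+w_0/n,\qquad W\le6D+Cw_0/n.
\end{equation}

\emph{Step 2: a lower bound on $Pf$.} Take $\theta_\ell=-t_\ell f_\ell$, where $t_\ell=\min\{s_\ell/\|f_\ell\|,1/(2b_\ell)\}$. Where $f_\ell\neq0$, we have $|\theta_\ell|\le|f_\ell|/(2|f|)$. Thus $|\theta|\le1/2$, and \eqref{eq:budget} holds. For $\ell\ge1$, we have $\omega\le|f|/(\tau_\ell r)$ where $f_\ell\ne0$. The Cauchy--Schwarz inequality then gives $P(|\theta_\ell|\omega)\le s_\ell/\tau_\ell$, which is \eqref{eq:weight}.

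Let $\nu$ put mass $s_0^2$ at a point where $f$ is arbitrarily close to $-1$, as (A1) permits. The inequality $Mf\ge0$ and the bound $P(f_\ell f)\ge\|f_\ell\|^2$ give
\begin{equation*}
Pf\ge s_0^2+\sum_\ell t_\ell\|f_\ell\|^2.
\end{equation*}
In particular, $Pf\ge cw_0/n$. Also $t_\ell\|f_\ell\|^2\ge s_\ell\|f_\ell\|-2b_\ell s_\ell^2$, so $Pf\ge\sqrt c\,D-2cW$. Since $12c\le\sqrt c/2$, it follows from \eqref{eq:W} that
\begin{equation}\label{eq:D}
D+w_0/n\le C\,Pf.
\end{equation}
This proves \eqref{eq:margin}.

\emph{Step 3: sampling error.} Fix $\ell$, and consider the class of all $f_\ell/r$ as $f$ ranges over $\mathcal F$. Each member is obtained from $f/r\in\mathcal V$ by the same continuous, nondecreasing pointwise map. The class therefore has pseudo-dimension at most $d$. It has envelope $H=e^{4w_\ell}\Omega$, and its members have $L^2$ norm at most one and supremum norm at most $\sqrt n$.

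For integers $0\le i,i'\le\lceil2w_\ell\rceil$, apply Lemma~\ref{lem:dev} to the subclass with $L^2$ norm at most $\rho=2^{-i}$ and supremum norm at most $b=2^{-i'}\sqrt n$. Take $y=C_0w_\ell$. If the constant $C_0\ge1$ is large enough, the condition on $y$ holds, and the total probability of failure is at most
\begin{equation*}
\sum_{\ell\ge0}3(2w_\ell+2)^2e^{-C_0w_\ell}\le\delta/J.
\end{equation*}

Each $f_\ell/r$ belongs to a subclass with $\rho\le2\|f_\ell\|/r+e^{-w_\ell}$ and $b\le2b_\ell/r+\sqrt n\,e^{-w_\ell}$. Multiplying by $r$ and using $N\ge n$, we obtain
\begin{equation*}
|(P_N-P)f_\ell|+\sqrt{\frac{w_0}N}\,\|f_\ell\|_N\le C\sqrt{\frac nN}\left(\sqrt{\frac{w_\ell}n}\,\|f_\ell\|+\frac{b_\ell w_\ell}n+\frac r{\sqrt n}\,w_\ell e^{-w_\ell}\right).
\end{equation*}
Summing over $\ell$ bounds the left-hand side of \eqref{eq:relative} by $C\sqrt{n/N}\,(D+W+r/\sqrt n)$. Now apply \eqref{eq:W} and \eqref{eq:D}.
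\end{proof}

We can now assemble the main argument.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $y=6Jk+5w_0\le Cw_0$ be the critical value. We claim that $T_\gamma\ge y$ whenever, in some sample $j$ of size $N=N_j$, a nonzero $f\in V_{\gamma j}$ satisfies
\begin{equation}\label{eq:suff}
P_Nf\ge2\sqrt{y/N}\,\|f\|_N+4\|f\|_\infty\,y/N.
\end{equation}
To see this, scale so that $\|f\|_\infty=1$ and put $t=\min\{1/2,P_Nf/(2\|f\|_N^2)\}$. Every summand of $T_\gamma$ is nonnegative, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Thus
\begin{equation*}
T_\gamma\ge N\big(tP_Nf-t^2\|f\|_N^2\big)\ge NtP_Nf/2\ge y.
\end{equation*}

Use Lemma~\ref{lem:weight} to choose a pair $(j,f)$ for each $\gamma$, and let $\mathcal F_j$ collect the functions assigned to sample $j$. Apply Lemma~\ref{lem:layers} to each $\mathcal F_j$. With probability at least $1-\delta$, every chosen $f$ satisfies
\begin{equation*}
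P_{N_j}f-2\sqrt{y/N_j}\,\|f\|_{N_j}-4y/N_j\ge\Big(1-C\sqrt{n_j/N_j}\Big)P_jf.
\end{equation*}
The right-hand side is nonnegative once $N_j\ge C^2n_j$. Then \eqref{eq:suff} holds for every $\gamma$, and the test rejects.
\end{proof}

\section{Huber family}\label{app:huber}

\subsection{Proofs of Proposition~\ref{prop:huber} and Theorem~\ref{thm:huber}}

\begin{proof}[Proof of Proposition~\ref{prop:huber}]
In each setting, the members of $\mathcal V$ have the form $f(x)=a(x)\psi_1(b(x))$. Here $a$ lies in a fixed space $\mathcal A$ of bounded functions with dimension at most $p$, and $b$ lies in a fixed space $\mathcal B$ with dimension at most $p+1$.

For the linear model, $a$ is linear in $z$ and $b=(y-z^\top\mu)/\lambda$. Location is the case $z=1$. In the multivariate setting with null value $m_0$, $a$ is linear in $(x-m_0)/|x-m_0|$ and $b=|x-m_0|/\lambda$. In all cases $\inf f=-\|a\|_\infty=-\|f\|_\infty$, which gives (A1).

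Whether $t<f(x)$ is determined by the signs of $b(x)\pm1$, $\pm a(x)-t$ and $a(x)b(x)-t$. These are five polynomials of degree at most two in the at most $2p+1$ coefficients of $a$ and $b$. A class defined by a bounded number of polynomials of bounded degree in $m$ real parameters has Vapnik--Chervonenkis dimension $O(m)$ (Goldberg and Jerrum, 1995). This gives (A2).

For (A3), note that the evaluation maps $a\mapsto a(x)$ lie in the unit ball of the dual of $(\mathcal A,\|\cdot\|_\infty)$. We can therefore divide the sample space into at most $(9/\epsilon)^p$ measurable cells, on each of which every $a$ with $\|a\|_\infty=1$ varies by at most $\epsilon/2$.

Fix a cell $\mathcal C$. Suppose $x\in\mathcal C$ has $|f(x)|>\epsilon$, where $\|f\|_\infty=1$ and $Pf^2\le v$. Then $|a|>\epsilon/2$ throughout $\mathcal C$. The function $\tilde b=b1_{\mathcal C}$ consequently satisfies
\begin{equation*}
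|\tilde b(x)|>\epsilon,\qquad P\min(1,\tilde b^2)\le4v/\epsilon^2.
\end{equation*}
Draw $X_1,\ldots,X_m$ from $P$, where $m=\lfloor\epsilon^4/(8v)\rfloor$. By Markov's inequality, $\sum_i\min\{1,\tilde b(X_i)^2\}<\epsilon^2$ with probability at least $1/2$. On that event $\sum_i\tilde b(X_i)^2<\tilde b(x)^2$. Thus $x$ has leverage greater than $1/2$ among $x,X_1,\ldots,X_m$ in the linear model $\{b1_{\mathcal C}:b\in\mathcal B\}$.

The leverages of any $m+1$ points sum to at most $p+1$. By exchangeability, a further draw from $P$ has leverage greater than $1/2$ with probability at most $2(p+1)/(m+1)$. The set of such points $x$ therefore has outer probability at most
\begin{equation*}
4(p+1)/(m+1)\le32(p+1)v/\epsilon^4.
\end{equation*}
Summing over the cells gives (A3) for any $d\ge10p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:huber}]
In the representation above, $T_\gamma$ is a sum of maxima over the compact set $\{a\in\mathcal A:\|a\|_\infty\le1/2\}$ of functions that are jointly continuous in $(a,\gamma)$. So $T_\gamma$ is continuous in $\gamma$, and replacing $\Gamma$ by a countable dense subset leaves the test unchanged. This replacement can only shrink the null, so $P$ remains resolvable. Apply Proposition~\ref{prop:huber} and Theorem~\ref{thm:general}.
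\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}}

\begin{proof}
For a large integer $L$, define $B_0=1$, $a_i=LB_{i-1}^2$ and $B_i=L^2a_i^2$ for $i=1,\ldots,L$. Take a rooted tree with $B_i$ nodes at depth $i$, in which nodes of equal depth have equally many children. The sample space consists of the non-root nodes and two further points, $\circ$ and $*$. Put $N=2\sum_ia_i$ and $\epsilon=L/N$.

For each path $\gamma$ from the root to a leaf, let $V_\gamma$ be spanned by the function $f_\gamma$ that equals $1$ on the path, $-1$ at $*$, and $-\epsilon/(1-\epsilon)$ elsewhere. Then (A1) holds. The paths form a class of Vapnik--Chervonenkis dimension one. The subgraphs of multiples of the $f_\gamma$ are fixed Boolean combinations of paths, the set $\{*\}$ and half-lines, so (A2) holds with an absolute $d$.

Let $P$ spread mass $a_i/N$ evenly over depth $i$ and put the remainder at $\circ$. Among $N$ observations, some node is repeated with probability at most $\sum_ia_i^2/(2B_i)=1/(2L)$. Some non-leaf node has no observed child with probability at most $\sum_iB_{i-1}e^{-LB_{i-1}}\le Le^{-L}$. Outside these events, some path carries exactly $L$ observations. For that path $P_Nf_\gamma=0$, so $T_\gamma=0$ and the familial test does not reject.

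Now take $n=\lceil C_1N/\sqrt L\rceil$, and reject when no node is repeated. For large $L$ we have $n\le N$, so this test has power at least $1-1/(2L)$ at $P$. Any null distribution gives some path mass at least $\epsilon$. For a large absolute $C_1$, that path receives at least $C_1\sqrt L/2$ observations with probability at least $7/8$.

By the birthday bound, $m$ iid draws from any distribution on $L$ points are distinct with probability at most $\exp\{-m(m-1)/(2L)\}$. The level is therefore at most $1/4$ if $C_1$ is large enough. Finally, $N/n\ge\sqrt L/(C_1+1)$, which is unbounded.
\end{proof}

\section{Cost of the family}\label{app:cost}

\subsection{Proof of Theorem~\ref{thm:cost}}

\begin{proof}
Write $A(\lambda)=P\psi_\lambda$. We treat the two parts in turn.

\emph{Part 1.} The inequality $\bar n\le n^*(\Lambda)$ is immediate. Applying Lemma~\ref{lem:weight} and \eqref{eq:margin} to each single $\lambda$ gives
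\begin{equation}\label{eq:single}
\|\psi_\lambda\|\sqrt{w_0/\bar n}+\lambda w_0/\bar n\le C|A(\lambda)|.
\end{equation}
Since $A(\lambda)/\lambda\to0$ as $\lambda\to\infty$, this also shows that $\bar n<\infty$ forces $\Lambda$ to be bounded.

As before, we may take $\Lambda$ countable. Call a subset of $\Lambda$ a \emph{block} if some positive multiples $g_\lambda$ of its functions $\psi_\lambda$ have an envelope $H\le b$ with $\|H\|\le\rho$, and
\begin{equation*}
\rho\sqrt{w_0/\bar n}+bw_0/\bar n\le C|Pg_\lambda|
\end{equation*}
throughout the subset. Suppose $m$ blocks cover $\Lambda$. Apply Lemma~\ref{lem:dev} to each block with $y=C(w_0+\log m)$. If $N\ge C'\bar n(1+w_0^{-1}\log m)$ for a large absolute $C'$, then with probability at least $1-\delta$, for every $\lambda$, one of $\pm g_\lambda$ satisfies \eqref{eq:suff} for the critical value of the test. It remains to find a cover with $m\le2+\log_2\bar n$ and a cover with $m\le2+\log_2\kappa$.

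For the first, take $g_\lambda=\psi_\lambda/\lambda$. Group the values of $\lambda$ by the least integer $h\ge0$ with $\|g_\lambda\|^2\le2^h/\bar n$. Since $|g_\lambda|$ is nonincreasing in $\lambda$, monotone convergence shows that each group has an envelope with $b=1$ and $\rho^2=2^h/\bar n$. By \eqref{eq:single}, each group is a block.

For the second, let $\lambda_0$ be a $3/4$-quantile of $|X|$. If $\lambda<4\lambda_0$, then $\|\psi_\lambda/\lambda\|\ge1/8$. These values of $\lambda$ form one block, with $H=b=\rho=1$.

If $\lambda\ge4\lambda_0$, put $s=\lambda_0+\lambda/2$. Then $\e\psi_\lambda(X-s)\le-3\lambda/8+\lambda/4<0$, and likewise $\e\psi_\lambda(X+s)>0$. Hence $|\mu(\lambda)|<s$, and $\Pr(|X-t|<\lambda)\ge3/4$ for all $t$ between $0$ and $\mu(\lambda)$. The identity $A(\lambda)=\int_0^{\mu(\lambda)}\Pr(|X-t|<\lambda)\,dt$ now gives
\begin{equation*}
\tfrac34|\mu(\lambda)|\le|A(\lambda)|\le|\mu(\lambda)|.
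\end{equation*}
Divide these values of $\lambda$ into at most $1+\log_2\kappa$ groups, within each of which $|\mu(\lambda)|$ varies by a factor of at most two. In a group with supremum $\lambda^*$, take $g_\lambda=\psi_\lambda$, $H=|\psi_{\lambda^*}|$, $b=\lambda^*$ and $\rho=\|H\|$. Letting $\lambda\to\lambda^*$ within the group in \eqref{eq:single} shows that it is a block.

\emph{Part 2.} Let $\epsilon=2^{-L-3}$ and $\Lambda=[4,4^L]$. Let $|X|=4^i$ with probability $c_L4^{-i}$ for $i=1,\ldots,L$, where $c_L\in[3,4]$ is the normalizing constant. Given $|X|=4^i$, let the sign of $X$ have mean $2^i\epsilon$. Summing geometric series gives, for $\lambda\in\Lambda$ and $1\le i\le L$,
\begin{equation*}
A(\lambda)\ge\epsilon\sqrt\lambda,\qquad\|\psi_\lambda\|^2\le C\lambda,\qquad A(4^i)\le3c_L2^i\epsilon.
\end{equation*}
Apply Lemma~\ref{lem:dev} and \eqref{eq:suff} to a single $\lambda$. They show that $C\{\|\psi_\lambda\|^2/A(\lambda)^2+\lambda/A(\lambda)\}$ observations suffice, so $\bar n\le C\epsilon^{-2}$. Also $\epsilon\le A(\lambda)\le\mu(\lambda)\le4^L$. Hence $\max(\bar n,\kappa)\le C8^L$.

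Obtain $Q_i$ from $P$ by lowering the mean sign at $|X|=4^i$ by $A(4^i)/c_L\le3\cdot2^i\epsilon\le3/8$. Then $Q_i\psi_{4^i}=0$, so $Q_i$ satisfies the null. Its chi-squared divergence from $P$ is at most $37\epsilon^2$.

The functions $dQ_i/dP-1$ have disjoint supports. The likelihood ratio of $L^{-1}\sum_iQ_i^n$ to $P^n$ thus has second moment at most $1+L^{-1}\exp(37n\epsilon^2)$, which is at most two if $37n\epsilon^2\le\log L$. In that case, a test with power $3/4$ at $P$ accepts with probability at most $2^{-1/2}<3/4$ under the mixture. Its level therefore exceeds $1/4$.

We conclude that $n^*(\Lambda)\ge\epsilon^{-2}(\log L)/37\ge\bar n(\log L)/C$. Letting $L\to\infty$ completes the proof.
\end{proof}

\end{appendices}
\end{document}
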